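# A CRITICAL DENSITY FOR THE MOMENT PROBLEM WITH SPARSE EXPONENTS

Claude

*Autonomous unpublished manuscript*

**1. Statement of the problem.** Let $0=\lambda_0<\lambda_1<\cdots$ be given, and let $F$ be a distribution function on $[0,1]$ of which we know only the moments

$$a_n=\int_{[0,1]} x^{\lambda_n}\,dF(x),\qquad n=0,1,\cdots. \tag{1.1}$$

Blum [2] estimated $F$ from such data, with arbitrary continuous functions in place of the powers, by solving finite systems of linear inequalities. His hypothesis was that the data single out $F$ among all signed measures. He showed that this holds exactly when the functions are fundamental, that is, span a dense subspace of $C[0,1]$. By Müntz's theorem, the powers are fundamental exactly when $\sum_{n\ge1}1/\lambda_n=\infty$. We are concerned with the opposite case, and work throughout under the following

ASSUMPTION. *$\sum_{n\ge1}1/\lambda_n<\infty$, $\lambda_{n+1}/\lambda_n\to1$, and $\lambda_{n+1}-\lambda_n\ge\rho>0$ for all $n\ge0$.*

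Examples are $\lambda_n=n^\alpha$ with $\alpha>1$, and $\lambda_n=\lfloor n\log^2(n+2)\rfloor$. No further regularity is required.

Blum's hypothesis now fails for every $F$, but two weaker kinds of uniqueness remain possible. We call $F$ *determinate* if no other distribution function on $[0,1]$ satisfies (1.1). This is precisely what his estimates need in order to converge. Secondly, if $F$ is known to be carried by a compact set $E$, the powers may be fundamental in $C(E)$.

We find the threshold for both properties on sequences increasing to 1. It is given by the function

$$\nu(x)=\frac1\pi\sup_{y\ge0}\Big\{2\sum_{n\ge1}\arctan\frac{y}{\lambda_n}-y\log\frac1x\Big\},\qquad 0<x<1. \tag{1.2}$$

Two different distribution functions with the same moments must cross at least $\nu(x)-O(1)$ times on $[0,x]$, for values of $x$ arbitrarily near 1. This is sharp up to the additive constant. In particular, suppose that $x_n\uparrow1$ and $\nu(x_{n+1})-\nu(x_n)\to d>0$, and let $E=\{x_n\}\cup\{1\}$. The powers are fundamental in $C(E)$ if $d>1$, and are not if $d<1$. A distribution on $E$ is determinate if $d>2$. It is not determinate if $d<2$ and its masses at the $x_n$ decrease at most polynomially.

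Borwein and Erdélyi [4] proved that Müntz's condition remains necessary on compact sets of positive measure. The recent paper [11] shows that it is necessary on no compact null set; there the exponents are chosen to suit the set. Almira [1] treated a special class of countable compact sets and left the general countable case open. To my knowledge no sharp threshold on an increasing sequence was known, even for $\lambda_n=n^2$. The nearest analogues concern the Fourier transform: the oscillation theorem of Eremenko and Novikov [6], the determinacy theorems of Mitkovski and Poltoratski [8], and the uniqueness pairs of Kulikov, Nazarov and Sodin [7]. We do not classify all sets or all distributions. For example, sequences whose density oscillates across the critical value are in general left undecided.

**2. Conditions for uniqueness.** The function $\nu$ is continuous and nondecreasing. It is strictly increasing near 1 and tends to infinity there. A finite real measure $\sigma$ on $[0,1]$ will be called *annihilating* if $\int x^{\lambda_n}d\sigma=0$ for all $n\ge0$. In §§5 and 6 we prove the following two theorems.

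THEOREM 1. *There is a constant $C_0$, depending only on the exponents, with the following property. If $\sigma\ne0$ is annihilating, and $S(x)$ is the number of sign changes on $[0,x]$ of the function $H(u)=\sigma[0,u]$, then*

$$\limsup_{x\uparrow1}\,\{S(x)-\nu(x)\}\ge-C_0. \tag{2.1}$$

THEOREM 2. *Given $A,K>0$, there is a number $\gamma_0$ with the following property. Let $0<x_0<x_1<\cdots<1$, and suppose that for some $\gamma\ge\gamma_0$*

$$\liminf_{n\to\infty}\{\nu(x_{n+1})-\nu(x_n)\}>0,\qquad |n-\gamma-\nu(x_n)|\le A\ \text{ for all large } n. \tag{2.2}$$

*Then there is a nonzero annihilating measure $\sum(-1)^nw_n\delta_{x_n}$ with $w_n\ge0$ and $w_n=O(n^{-K})$.*

The measure in Theorem 2 has $S(x)\le\nu(x)+O(1)$, and is a multiple of the difference of two distributions. Thus (2.1) is best possible apart from the value of $C_0$.

We shall say that a sequence $x_1<x_2<\cdots$ in $(0,1)$ has *uniform density greater than $d$* if it satisfies the first condition in (2.2) and

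$$\liminf_{L\to\infty}\ \liminf_{u\to\infty}\ L^{-1}\#\{n:u\le\nu(x_n)<u+L\}>d .$$

THEOREM 3. *Let $E\subset[0,1]$ be compact.*

(i) *If the powers $x^{\lambda_n}$ are not fundamental on $E$, they already fail to be fundamental on the closure of some increasing sequence in $E$.*

(ii) *They are fundamental on $E$ if $\#(E\cap[0,x])-\nu(x)\to-\infty$ as $x\uparrow1$.*

(iii) *They are not fundamental on $E$ if $E$ contains a sequence of uniform density greater than $1$.*

THEOREM 4. *Let $F$ be a distribution function on $[0,1]$ with support $E$.*

(i) *$F$ is determinate if $2\,\#(E\cap[0,x])-\nu(x)\to-\infty$ as $x\uparrow1$.*

(ii) *$F$ is not determinate if there are $c,K>0$ and a sequence $x_n$ of uniform density greater than $1/2$ such that $F$ has a jump of at least $cn^{-K}$ at $x_n$.*

PROOF OF THEOREMS 3 AND 4. The powers are fundamental on $E$ exactly when $E$ carries no nonzero annihilating measure. Theorem 3(i) will therefore follow from Lemma 4 below.

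For a measure on $E$ we have $S(x)\le\#(E\cap[0,x])$, so Theorem 1 gives Theorem 3(ii). If $G$ is a distribution function, then $F-G$ is nonincreasing between consecutive points of $E$. Hence it has at most $2\,\#(E\cap[0,x])+1$ sign changes on $[0,x]$, and Theorem 4(i) follows.

For Theorem 3(iii), choose integers $L,i_0$ such that each block $iL\le\nu<(i+1)L$, $i\ge i_0$, contains more than $L$ points of the sequence. Keep $L+1$ points in each of the first $r$ blocks, and $L$ in each of the others. The resulting sequence satisfies (2.2) with $A=L$ and $\gamma=r-i_0L$. Theorem 2 applies when $r$ is large.

For Theorem 4(ii), make the same selection with blocks of length $2L$. Between consecutive selected points insert their midpoint in the scale $\nu$. Now (2.2) holds with $A=2L$ and $\gamma=2(r-i_0L)$. For large $r$, Theorem 2 gives an annihilating measure $\sigma\ne0$ whose positive masses all lie at the selected jumps of $F$. By the separation condition, the $n$th point of the new sequence, if it is one of these jumps, had index $O(n)$ in the old one. Thus $dF-\epsilon\,d\sigma$ is a probability measure for small $\epsilon>0$. ∎

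Theorems 1 and 2 also cover the critical case. Suppose that $\nu(x_n)=n+O(1)$ and that the first condition in (2.2) holds. Then the powers are fundamental on $\{x_n\}\cup\{1\}$ after finitely many points have been deleted, and are not fundamental after finitely many have been adjoined.

As an example let $\lambda_n=n^\alpha$, $\alpha>1$. Comparison with an integral gives

$$2\sum_{n\ge1}\arctan(y/n^\alpha)=\frac{\pi\,y^{1/\alpha}}{\cos(\pi/2\alpha)}+O(1),$$

and hence

$$\nu(e^{-t})=\Big(\frac{\kappa_\alpha}{t}\Big)^{1/(\alpha-1)}+O(1),\qquad
\kappa_\alpha=\frac{\pi(\alpha-1)^{\alpha-1}}{\alpha^\alpha\cos^\alpha(\pi/2\alpha)}. \tag{2.3}$$

Take $x_n=\exp(-cn^{1-\alpha})$. The separation condition follows from (4.1) below, since in this case $\omega(x_n)$ is of order $n^\alpha$. The critical value of $c$ is therefore $\kappa_\alpha$ in Theorem 3 and $2^{1-\alpha}\kappa_\alpha$ in Theorem 4.

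Thus the functions $x^{n^2}$ are fundamental on $\{e^{-c/n}\}\cup\{1\}$ for $c<\pi/2$, and are not for $c>\pi/2$. The distribution with mass $6/(\pi n)^2$ at $e^{-c/n}$ is determined by its moments of square order for $c<\pi/4$, and is not for $c>\pi/4$.

Finally we return to estimation. Blum divides the interval into $n$ equal cells. He takes any probabilities for the cells whose lower and upper sums for $x^{\lambda_i}$ enclose $a_i$, $i\le n$, and places them at the right end points to form $F_n$. By uniform continuity $\int x^{\lambda_i}dF_n\to a_i$ [2, Lemma 1]. If $F$ is determinate, Helly's theorem now shows that $F_n\to F$ at all continuity points. If another distribution $G$ has the same moments, its cell probabilities are admissible and give $F_n\to G$. So Theorem 4 also locates the threshold for the consistency of his method.

**3. Construction of polynomials with given zeros.** Below, $C$ and $c$ denote positive constants which may change from line to line.

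Let $M_N$ be the span of $x^{\lambda_0},\cdots,x^{\lambda_N}$. We use Descartes' rule: a nonzero combination of $N+1$ powers has at most $N$ positive zeros, counted with multiplicity, and if it has $N$, its coefficients are nonzero and alternate in sign. Hence for each collection $Z$ of $N$ positive numbers, repetitions allowed, there is a unique

$$P_Z(x)=\sum_{n=0}^N(-1)^nc_n(Z)x^{\lambda_n},\qquad c_0(Z)=1,\quad c_n(Z)>0,$$

whose zeros are $Z$. We put $c_n(Z)=0$ for $n>N$. Writing the conditions on $P_Z$ as divided differences shows that it depends continuously on $Z$. The zero counting in the next lemma is of a classical kind; compare [3, Chapter 3] and [4].

LEMMA 1. *For each $Z$ there are numbers $b_n\ge0$ and a positive function $\psi=\psi_Z$, with $x^{-\rho}\psi(x)$ nondecreasing, such that for all $x,z>0$*

$$P_{Z\cup\{z\}}(x)=P_Z(x)\Big(1-\frac{\psi(x)}{\psi(z)}\Big),\qquad c_n(Z\cup\{z\})=c_n(Z)+\frac{b_n}{\psi(z)}. \tag{3.1}$$

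PROOF. Let $Q=\sum_{n=1}^{N+1}(-1)^{n-1}b_nx^{\lambda_n}$ have the zeros $Z$, with $b_1=1$. Then $\psi=Q/P_Z$ is positive and analytic on $(0,\infty)$. The polynomial $P_Z-Q/\psi(z)$ has the properties which define $P_{Z\cup\{z\}}$, and this gives (3.1).

The exponents of $x^{-\rho}Q$ are $\lambda_{n+1}-\rho\ge\lambda_n$. We pass from $P_Z$ to $x^{-\rho}Q$ by raising one exponent at a time, beginning with the largest. At each step we keep the zeros $Z$ and a positive lowest coefficient. Let $f$ and $g$ be consecutive functions in this chain, the exponent in position $i$ having been raised. It suffices to show that $g/f$ increases.

Fix $u>0$, and let $a>0$ be the value of $g/f$ at $u$. The function $g-af$ has at most $N+2$ terms and has the $N+1$ zeros $Z\cup\{u\}$. It therefore has no other zero, so $g/f$ is one-to-one. Moreover its coefficients alternate. The coefficient in position $i$ comes from $-af$ alone and has the sign $(-1)^{i+1}$, so the lowest coefficient is negative. Thus $g/f<a$ near 0, and $g/f$ increases. ∎

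We put $\psi(0)=0$. The first three of the following facts are immediate from (3.1).

(a) $|P_Z(x)|$ does not decrease when a zero is moved away from $x$ on its own side, or when a zero greater than $x$ is deleted.

(b) $|P_{Z\cup\{z\}}(x)|\ge|1-(x/z)^\rho|\,|P_Z(x)|$.

(c) $c_n(Z)$ does not decrease when a zero is adjoined or moved toward 0.

(d) If the points of $Z$ are distinct, then on a closed interval free of them $|P_Z|$ attains its minimum at an end point.

For (d), observe that $P_Z'$ has at most $N-1$ positive zeros, and that Rolle's theorem accounts for all of them.

LEMMA 2. (i) *For fixed $0\le x<b$, the numbers $P_Z(x)$ with $Z\subset[b,\infty)$ have a positive lower bound.*

(ii) *Fix $0<a<b<b'$ and an integer $r$. There is a $C$ such that, whenever $W,W'$ each consist of $r$ points of $[a,b]$ and $Z\subset[b',\infty)$,*

$$c_n(W\cup Z)\le C\,c_n(W'\cup Z),\qquad |P_{W\cup Z}(x)|\le C\,|P_{W'\cup Z}(x)|$$

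*for all $n$ and all $x\ge b'$.*

PROOF. (i) By (a) we may take $Z$ to be $b$ repeated $N$ times. Let $X_j$ be independent exponential variables with means $1/\lambda_j$. Then

$$P_Z(x)=\Pr\{X_1+\cdots+X_N\le\log(b/x)\},\qquad x\le b,$$

because the right side belongs to $M_N$, equals 1 at 0, and vanishes to order $N$ at $b$. Since $\sum1/\lambda_j<\infty$, Markov's inequality shows that a remote tail of $\sum X_j$ is small with probability at least $1/2$. The finitely many other terms are independently small with positive probability. This gives a bound independent of $N$.

(ii) It is enough to change one point $w$ into $w'$. Let $Y$ consist of the remaining points, let $\psi=\psi_Y$, and fix $u\in(b,b')$. Then

$$\psi(u)/\psi(w)=1+|P_{Y\cup\{w\}}(u)|\,/\,|P_Y(u)|.$$

The numerator is bounded above, by (a). The denominator is bounded below, by (b) and part (i). Hence $\psi(w')\le\psi(u)\le C\psi(w)$. Also, for $x\ge b'$,

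$$\psi(x)/\psi(w')-1\ge\{1-(b/b')^\rho\}\,\psi(x)/\psi(w').$$

Both assertions now follow from (3.1). ∎

Given $0<u_1<\cdots<u_{N+1}$, let $U_j$ consist of these points with $u_j$ omitted. Every $p\in M_N$ satisfies the interpolation formula

$$p(x)=\sum_{j=1}^{N+1}p(u_j)\,l_j(x),\qquad l_j(x)=\frac{P_{U_j}(x)}{P_{U_j}(u_j)}. \tag{3.2}$$

For $0\le x<u_1$ we have $0<P_{U_j}(x)\le1$, and $l_j(x)$ has the sign $(-1)^{j-1}$.

**4. Construction of the comparison sequences.** Put

$$\varphi(y)=2\sum_{n\ge1}\arctan\frac y{\lambda_n},\qquad B(\zeta)=\prod_{n\ge1}\frac{\lambda_n-\zeta}{\lambda_n+\zeta},$$

so that $B(iy)=e^{-i\varphi(y)}$. For $x=e^{-t}$ near 1, the supremum in (1.2) is attained at the unique $\omega=\omega(x)$ for which

$$t=\varphi'(\omega)=\sum_{n\ge1}\frac{2\lambda_n}{\lambda_n^2+\omega^2}.$$

Write

$$m=-\omega^2\varphi''(\omega)=\sum_{n\ge1}\frac{4\lambda_n\omega^3}{(\lambda_n^2+\omega^2)^2}.$$

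Then

$$\frac{d\nu}{d\log x}=\frac\omega\pi,\qquad\frac{d\nu}{d\log\omega}=\frac m\pi,\qquad \nu\le C\omega,\qquad m\le C\omega. \tag{4.1}$$

As $x\uparrow1$ we have $\omega\to\infty$. Since $\lambda_{n+1}/\lambda_n\to1$, the number of exponents in $[\omega,2\omega]$ tends to infinity, and therefore $m\to\infty$.

Fix an integer $k\ge-2$. For $j\ge1$ let $\mu_j=\lambda_{j-k}$ if $j>k$, and $\mu_j=1$ otherwise. Put

$$R_N(\zeta)=\prod_{j=1}^N\frac{1-\zeta/\mu_j}{1+\zeta/\lambda_j},\qquad R(\zeta)=\lim_{N\to\infty}R_N(\zeta).$$

Let $c_n^*>0$ be the modulus of the residue of $R(\zeta)/\zeta$ at $-\lambda_n$.

LEMMA 3. *There are points $0<z_1\le z_2\le\cdots<1$ and a real number $\beta$ such that:*

(i) *$\nu(z_j)=j+\beta+o(1)$;*

(ii) *$c_n(z_1,\cdots,z_M)\le c_n^*$ for all $n$ and $M$;*

(iii) *if $\nu(y)=j+\beta+\frac12$ with $j$ a sufficiently large integer, then $|P_{z_1,\cdots,z_M}(y)|\ge c\,\omega(y)^{k-1}$ for all $M\ge j$.*

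PROOF. Define $p_N\in M_N$, through partial fractions, by

$$\int_0^\infty p_N(e^{-t})e^{-\zeta t}\,dt=R_N(\zeta)/\zeta .$$

These are variants of the Müntz–Legendre polynomials [3], whose behavior at fixed $x$ was studied by Stefánsson [10] by stationary phase. We have $p_N(0)=1$. The transform vanishes at $\mu_1,\cdots,\mu_N$, so $p_N(e^{-t})$ is orthogonal to a Chebyshev system of $N$ functions $t^le^{-\mu t}$. It thus changes sign at least $N$ times. Hence $p_N=P_{Z_N}$ for some $Z_N\subset(0,1)$, and $c_n(Z_N)\to c_n^*$.

Let $\Gamma$ be the half-line

$$\zeta=i\omega\{1+(2+i)s\},\qquad s\ge-\tfrac12 .$$

It starts at $\omega/2$, and together with its mirror image it encloses 0 and the negative axis. On $\Gamma$ we have $|\arg\zeta|\le3\pi/4$, so that $|1+\zeta/\lambda|\ge\exp\{-C\min(1,|\zeta|/\lambda)\}$. Consequently $|R_N(\zeta)|\le e^{o(|\zeta|)}$ on $\Gamma$, uniformly in $N$. By residues and dominated convergence, $p_N$ converges locally uniformly, in a complex neighborhood of $(0,1)$, to an analytic function $p$. For $t>0$,

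$$p(e^{-t})=\frac1\pi\operatorname{Im}\int_\Gamma e^{\zeta t}R(\zeta)\,\frac{d\zeta}\zeta . \tag{4.2}$$

This holds for any $\omega>0$. We now take $\omega=\omega(e^{-t})$ and let $t\to0$.

Write $e^{\zeta t}B(\zeta)=e^{\Phi(s)}$ and $\xi=\operatorname{Re}\zeta=-s\omega$. Then $|\zeta|^2=(1+4s+5s^2)\omega^2$, and

$$\operatorname{Re}\Phi(s)=\sum_{n\ge1}\Big\{\frac{2\lambda_n\xi}{\lambda_n^2+\omega^2}-\operatorname{artanh}\frac{2\lambda_n\xi}{\lambda_n^2+|\zeta|^2}\Big\}.$$

For $s\le0$ we have $|\zeta|^2\le(1-|s|)\omega^2$, and the inequality $\operatorname{artanh}v\ge v$ gives $\operatorname{Re}\Phi\le-ms^2/2$. For $s>0$, the inequality $\operatorname{artanh}v\le v/(1-v^2)$ gives

$$\operatorname{artanh}\frac{2\lambda|\xi|}{\lambda^2+|\zeta|^2}\le\frac{2\lambda|\xi|}{\lambda^2+|\zeta|^2-4\xi^2}\le\frac{2\lambda|\xi|}{\lambda^2+(1+4s)\omega^2},$$

whence $\operatorname{Re}\Phi\le-2ms^2/(1+4s)$. On all of $\Gamma$, therefore,

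$$\operatorname{Re}\Phi(s)\le-\frac{ms^2}{2+2|s|}. \tag{4.3}$$

The third derivative of $\log\{(\lambda-\zeta)/(\lambda+\zeta)\}$ is $-4\lambda(\lambda^2+3\zeta^2)/(\lambda^2-\zeta^2)^3$. For $|s|\le1/10$ this is $O(\lambda/(\lambda^2+\omega^2)^2)$. Hence, for such $s$,

$$\Phi(s)=-i\pi\nu+\tfrac12\,i(2+i)^2ms^2+O(m|s|^3). \tag{4.4}$$

The quotient $R/B$ is a rational function, asymptotic at infinity to a nonzero real multiple of $\zeta^k$. Substitute $s=u/\sqrt m$ in (4.2). Since $m\to\infty$, (4.3) and (4.4) allow dominated convergence, and the limiting integral is

$$\int_{-\infty}^\infty e^{i(2+i)^2u^2/2}\,(2+i)\,du=\sqrt{2\pi}\,e^{i\pi/4}.$$

The derivative of (4.2) is treated in the same way, with an extra factor $\zeta$. With $\theta=k/2+1/4$ and a real constant $\kappa\ne0$ we obtain, as $x\uparrow1$,

$$\begin{aligned}
p(x)&=\kappa\,\omega^km^{-1/2}\{\sin\pi(\nu-\theta)+o(1)\},\\
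xp'(x)&=\kappa\,\omega^{k+1}m^{-1/2}\{\cos\pi(\nu-\theta)+o(1)\}.
\end{aligned} \tag{4.5}$$

Thus there is a $b<1$, with $p(b)\ne0$, beyond which the zeros of $p$ are simple and there is exactly one near each zero of the sine. On compact parts of $[b,1)$, the zeros of $p_N$ correspond to these one to one for large $N$.

By (c), $c_1(Z_N)\ge(\min Z_N)^{-\lambda_1}$, so $Z_N$ stays away from 0. By Hurwitz's theorem, the number of its points in $(0,b]$ is bounded. Along a subsequence, therefore, the $j$th point of $Z_N$ converges for every $j$ to some $z_j$, and (i) holds with $\beta\equiv\theta\pmod1$.

Now delete from $Z_N$ all but the first $M$ points and let $N\to\infty$. Fact (c) gives (ii). Fact (a) gives $|P_{z_1,\cdots,z_M}(y)|\ge|p(y)|$ for $y<z_{M+1}$, and (iii) follows from (4.5) and $m\le C\omega$. ∎

**5. Proof of Theorem 1.** We first pass from an arbitrary annihilating measure to an increasing sequence. This step is a counterpart of de Branges' theorem on weighted approximation [5]. The idea of reaching it through finite-dimensional problems is that of Sodin and Yuditskii [9].

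LEMMA 4. *Let $d\sigma=h\,d\tau$ be a nonzero annihilating measure, where $\tau\ge0$. Let $D\subset[0,1]$ be a Borel set which carries $\sigma$ and on which $h\ne0$. There are points $y_0<y_1<\cdots$ in the closure of $D$, and a constant $C$, such that*

$$|p(y_0)|\le C\max_{1\le j\le N+1}|p(y_j)|\qquad\text{for all } N \text{ and all } p\in M_N, \tag{5.1}$$

*and such that $h$ changes sign at least $j$ times on $D\cap[0,x]$ whenever $x>y_j$.*

PROOF. Normalize $\sigma$ to have total variation 1. The function $\int x^\zeta d\sigma$ is analytic for $\operatorname{Re}\zeta>0$ and is not identically zero. Choose $\mu\in(0,\lambda_1)$ with $\delta=|\int x^\mu d\sigma|>0$.

Fix $N$, and put $v(x)=(1,x^\mu,x^{\lambda_1},\cdots,x^{\lambda_N})$. The mean of a bounded random vector lies in the convex hull of its range. Hence

$$\int v\,d\sigma=\sum_j w_jv(u_j)$$

for finitely many $u_j\in D$, where $w_jh(u_j)>0$ and $\sum|w_j|\le1$. If the $v(u_j)$ are linearly dependent, we can vary the weights along a dependence, without increasing $\sum|w_j|$, until one weight vanishes. So at most $N+2$ points are needed. The measure $\sum w_j\delta_{u_j}$ is nonzero and annihilates $M_N$. It therefore has exactly $N+2$ atoms $u_0<\cdots<u_{N+1}$, and in the notation of (3.2) we have $w_j=-w_0l_j(u_0)$. In particular the signs of $h(u_j)$ alternate.

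Let $\widetilde P=1-\tilde c_1x^\mu+\cdots$ have the exponents $0,\mu,\lambda_1,\cdots,\lambda_N$ and the zeros $u_1,\cdots,u_{N+1}$. Integrating it gives $|w_0|\widetilde P(u_0)=\tilde c_1\delta$. By (a) and (c), applied to these exponents, $\widetilde P(u_0)\le1-(u_0/u_1)^\mu$ and $\tilde c_1\ge u_1^{-\mu}$. Hence $|w_0|(u_1^\mu-u_0^\mu)\ge\delta$, and so

$$u_1^\mu-u_0^\mu\ge\delta,\qquad\sum_{j=1}^{N+1}|l_j(u_0)|\le1/\delta. \tag{5.2}$$

By (3.1), adjoining a node $z$ to the right of all the others multiplies $l_j(u_0)$ by a factor

$$\frac{\psi(z)-\psi(u_0)}{\psi(z)-\psi(u_j)}\ge1.$$

Thus the second inequality in (5.2) also holds for interpolation at $u_1,\cdots,u_{J+1}$, for every $J\le N$. In other words,

$$|p(u_0)|\le\delta^{-1}\max_{1\le j\le J+1}|p(u_j)|,\qquad p\in M_J .$$

Let $N\to\infty$ along a subsequence on which every $u_j$ converges, say to $y_j$. We obtain (5.1), the assertion about sign changes, and $y_0<y_1$. If $y_j=y_{j+1}$ for some $j\ge1$, then $P_{y_1,\cdots,y_j}$ would violate (5.1) with $N=j$. So the sequence is strictly increasing. ∎

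By (5.1), a continuous function equal to 1 at $y_0$ and to 0 on $[y_1,1]$ cannot be uniformly approximated on the sequence. Taking $D=E$ and $h=\pm1$ proves Theorem 3(i).

We turn to Theorem 1. Since $H(1)=0$, integration by parts shows that $H(x)x^{\lambda_1-1}dx$ is a nonzero annihilating measure for the exponents $\lambda_{n+1}-\lambda_1$, $n\ge0$. These exponents satisfy the Assumption, and their function (1.2) is at least $\nu-1$. It is therefore enough to prove (2.1) when $h(x)\,dx$ is a nonzero annihilating measure and $S$ counts the sign changes of $h$.

Take the points $y_j$ of Lemma 4, and use (3.2) with the nodes $y_1,\cdots,y_{N+1}$. By (5.1), $\sum|l_j(y_0)|\le C$. Lemma 2(i) then gives $\sum1/|P_{U_j}(y_j)|\le C$. By (c), $c_n(U_j)\le c_n(y_1,\cdots,y_N)$. So if $[p]_n$ denotes the coefficient of $x^{\lambda_n}$ in $p\in M_N$, then

$$|[p]_n|\le C\,c_n(y_1,\cdots,y_N)\max_{[0,1]}|p|. \tag{5.3}$$

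Apply Lemma 3 with $k=-2$, and suppose that $S(x)\le\nu(x)-\beta-1$ for all $x$ near 1. Since $S(x)\ge j$ for $x>y_j$, it follows that $y_j\to1$ and that $\nu(y_j)\ge j+\beta+1$ for large $j$. Thus $y_j>z_j$ for all $j$ greater than some $r$. We replace $y_1,\cdots,y_r$ by $z_1,\cdots,z_r$ using Lemma 2(ii), and the other $y_j$ by $z_j$ using (c). By Lemma 3(ii), (5.3) becomes

$$|[p]_n|\le C\,c_n^*\max_{[0,1]}|p|, \tag{5.4}$$

with $C$ independent of $n$, $N$ and $p$.

Now let $q_N\in M_N$ be such that $q_N(e^{-t})$ has the Laplace transform

$$\frac1{\zeta(1+\zeta/\lambda_1)}\prod_{j=2}^N\frac{\lambda_j-\zeta}{\lambda_j+\zeta}.$$

At $\zeta=iy$, the transform of the integrable function $q_N(e^{-t})-1+e^{-\lambda_1t}$ has modulus at most

$$\frac{\min(2,\varphi'(0)|y|)}{|y|\,|1+iy/\lambda_1|}.$$

This is integrable in $y$, so by Fourier inversion the $q_N$ are uniformly bounded on $[0,1]$. On the other hand their transforms converge to $(1-\zeta/\lambda_2)R(\zeta)/\zeta$, so that

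$$|[q_N]_n|\to(1+\lambda_n/\lambda_2)\,c_n^*\qquad(N\to\infty).$$

For large $n$ this contradicts (5.4). Since $\beta$ depends only on the exponents, Theorem 1 is proved. ∎

**6. Proof of Theorem 2.** We may suppose that $A$ and $K$ are integers and that $K\ge2$. Put $q=2A+10$, apply Lemma 3 with $k=K+2q+1$, and set $\gamma_0=A+5-\beta$.

Deleting the first point of the sequence lowers $\gamma$ by 1. We may therefore suppose that $\gamma_0\le\gamma<\gamma_0+1$, giving weight zero to the deleted points and changing the sign of the measure if necessary. Write $\nu_l=\nu(x_l)$. There is an $r$ such that, for $l\ge r$,

$$\nu_l\le l+\beta-5,\qquad|\nu(z_l)-l-\beta|<\tfrac12,\qquad\nu_{l+q}\ge l+\beta+4. \tag{6.1}$$

In particular $x_l<z_l<x_{l+q}$ for $l\ge r$.

LEMMA 5. *Let $X$ consist of $x_1,\cdots,x_{N+1}$ with $x_j$ omitted. Then $|P_X(x_j)|\ge cj^K$, where $c>0$ is independent of $j$ and $N$.*

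PROOF. For each fixed $j$, Lemma 2(i) and (b) give a positive lower bound. So let $j$ be large. By (a) we may also take $N$ as large as we please.

Put $\omega_j=\omega(x_j)$. By (4.1) and $m\to\infty$, any two points $u,v$ at a bounded distance from $x_j$ in the scale $\nu$ satisfy

$$c\,\omega_j\le\omega(u)\le C\omega_j,\qquad|1-(u/v)^\rho|\ge c\,|\nu(u)-\nu(v)|/\omega_j. \tag{6.2}$$

Let $X'$ consist of those $x_l\in X$ for which $|\nu_l-\nu_j|>2$. Let $y$ be any point such that $|\nu(y)-\nu_j|\le1$ and $\nu(y)=i+\beta+\frac12$ with $i$ an integer. By (6.1) we have $z_i<y<z_{i+1}$, and the set

$$X''=\{x_1,\cdots,x_i\}\cup\{x_{i+q+1},\cdots,x_{N+1}\}$$

is contained in $X'$.

Start from the zeros $z_1,\cdots,z_{N+1-q}$. Replace the first $r$ of them by $x_1,\cdots,x_r$. By Lemma 2(ii), this changes the modulus of the polynomial at $y$ by a bounded factor. Next move $z_l$ to $x_l$ for $r<l\le i$, and to $x_{l+q}$ for $l>i$. All these motions are away from $y$. Hence Lemma 3(iii) and (a) give

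$$|P_{X''}(y)|\ge c\,\omega_j^{k-1}.$$

The set $X'\setminus X''$ has at most $q$ points. In the scale $\nu$, their distances from $y$ are bounded and at least 1. By (b) and (6.2),

$$|P_{X'}(y)|\ge c\,\omega_j^{k-1-q}.$$

There are admissible points $y\le x_j$ and $y\ge x_j$, and no point of $X'$ lies between them. By (d), the same bound holds at $x_j$.

Finally, $X\setminus X'$ has at most $q$ points. By (2.2), their distances from $x_j$ in the scale $\nu$ are bounded below. Using (b) and (6.2) once more, we obtain

$$|P_X(x_j)|\ge c\,\omega_j^{k-1-2q}=c\,\omega_j^K.$$

By (4.1), $\omega_j\ge c\nu_j\ge cj$, and the lemma follows. ∎

Now use (3.2) with the nodes $x_1,\cdots,x_{N+1}$. The measure

$$\delta_{x_0}-\sum_{j=1}^{N+1}l_j(x_0)\,\delta_{x_j}=\delta_{x_0}+\sum_{j=1}^{N+1}(-1)^j|l_j(x_0)|\,\delta_{x_j}$$

annihilates $M_N$, and by Lemma 5 we have $|l_j(x_0)|\le Cj^{-K}$ uniformly in $N$. Choose a subsequence along which every weight converges. By dominated convergence the limit annihilates every $x^{\lambda_n}$. It has mass 1 at $x_0$, and its weights have the required signs and decay. This proves Theorem 2. ∎

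## References

1. J. M. Almira, *On Müntz theorem for countable compact sets*, Bull. Belg. Math. Soc. Simon Stevin 13 (2006), 69–73.
2. J. R. Blum, *A note on estimating distribution functions*, Proc. Amer. Math. Soc. 6 (1955), 953–957.
3. P. Borwein and T. Erdélyi, *Polynomials and polynomial inequalities*, Springer, 1995.
4. P. Borwein and T. Erdélyi, *Generalizations of Müntz's theorem via a Remez-type inequality for Müntz spaces*, J. Amer. Math. Soc. 10 (1997), 327–349.
5. L. de Branges, *The Bernstein problem*, Proc. Amer. Math. Soc. 10 (1959), 825–832.
6. A. Eremenko and D. Novikov, *Oscillation of Fourier integrals with a spectral gap*, J. Math. Pures Appl. 83 (2004), 313–365.
7. A. Kulikov, F. Nazarov and M. Sodin, *Fourier uniqueness and non-uniqueness pairs*, arXiv:2306.14013.
8. M. Mitkovski and A. Poltoratski, *Determinacy for measures*, arXiv:1406.0025.
9. M. Sodin and P. Yuditskii, *Another approach to de Branges' theorem on weighted polynomial approximation*, Israel Math. Conf. Proc. 11 (1997), 221–227.
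10. Ú. F. Stefánsson, *Asymptotic behavior of Müntz orthogonal polynomials*, Constr. Approx. 32 (2010), 193–220.
11. *Müntz approximation on compact sets of Lebesgue measure zero*, preprint, arXiv:2612.27866 (2026).
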